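# Exact weight conditions for a parallel minimum-norm algorithm in its stability range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the parallel algorithm of Zhu, Yao and Hamdi for the minimum-norm point of a nonempty set $F(S)\cap(A+B)^{-1}0$ in a Hilbert space. Here $A$ is inverse strongly monotone, $B$ is maximal monotone, and $S$ is a strict pseudo-contraction or, more generally, demicontractive with $I-S$ demiclosed at zero. The parameters stay uniformly inside an explicit stability range, but the weights may oscillate, tend to zero, or vanish for arbitrarily long stretches. We find necessary and sufficient conditions for strong convergence on all problems in two settings: arbitrary $B$ with step sizes bounded away from zero, and subdifferentials of convex functions with closed domain with no lower bound on the step sizes. For arbitrary $B$ and vanishing step sizes we give sufficient conditions and exhibit a resonance between $B$ and $S$ in $\mathbb R^3$.

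*Keywords:* Maximal monotone operator, strict pseudo-contraction, minimum norm, control conditions.
*2020 MSC:* 47H05, 47H09, 47J25, 65J15.

## 1. Introduction

### 1.1. Problem statement

Let $\mathcal C$ be a closed convex subset of a real Hilbert space $\mathcal H$. Let $S:\mathcal C\to\mathcal C$ be a $\kappa$-strict pseudo-contraction, let $A:\mathcal C\to\mathcal H$ be $\alpha$-inverse strongly monotone, and let $B$ be maximal monotone with $dom(B)\subset\mathcal C$. We seek the point $\tilde x$ of least norm in $\mathcal D=F(S)\cap(A+B)^{-1}0\ne\emptyset$. An iterative method has to divide its effort among $S$, $A+B$ and a pull towards the origin. We ask which divisions lead to $\tilde x$.

### 1.2. Existing results

**Iteration 1.** (Averaged Halpern iteration [8]) For nonexpansive $T$ and $\lambda\in(0,1)$,
$$x_{n+1}=\xi_nu+(1-\xi_n)(\lambda Tx_n+(1-\lambda)x_n).\tag{1.1}$$
Suzuki [13] showed that $\xi_n\to0$ and $\sum\xi_n=\infty$ are necessary and sufficient for strong convergence in general. Cianciaruso et al. [5] treat convex combinations of two averaged mappings, and reach a common fixed point when both weights stay away from zero.

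**Iteration 2.** (Boţ and Meier [2])
$$x_{n+1}=(1-\lambda_n)\beta_nx_n+\lambda_nJ^B_{\mu_n}(\beta_nx_n-\mu_nA(\beta_nx_n)).\tag{1.2}$$
Convergence to the minimum-norm zero of $A+B$ is proved for $\beta_n\to1$ with $\sum(1-\beta_n)=\infty$. The three sequences have bounded variation, and $\lambda_n,\mu_n$ stay away from zero.

**Iteration 3.** (Zhu, Yao and Hamdi [15]; see [1] for parallel schemes with nonexpansive $S$)
$$u_{n+1}=\sigma_nu_n+\varsigma_nSu_n+\delta_nJ^B_{\mu_n}((1-\xi_n)u_n-\mu_nAu_n),\qquad\sigma_n+\varsigma_n+\delta_n=1.\tag{1.3}$$
Theorem 3.2 of [15] asserts that $u_n\to\tilde x$ under the following hypotheses:

- $\xi_n\to0$ and $\sum\xi_n=\infty$;
- $\sigma_n$, $\mu_n/(1-\xi_n)$ and, eventually, $\varsigma_n$ lie in compact subsets of $(\kappa,1)$, $(0,2\alpha)$ and $(0,1-\kappa)$, respectively;
- the increments of $\mu_n$ and of two quotients of the weights tend to zero.

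For small step sizes, the distinction between $\mu_n^2$ for monotone operators and $\mu_n$ for subdifferentials goes back to Brézis and Lions [4]. Both exponents also occur in the recent preprint [12]. It treats a sequential viscosity scheme through the ratio of the anchor weight to a power of the resolvent parameter.

### 1.3. Parameter problem

The hypotheses of [15] need a correction, because the proof there also uses $\liminf\delta_n>0$.

**Example 1.1.** Take $\mathcal C=\mathbb R$, $S=I$, $A=B=0$, $\kappa=0$, $\sigma_n=1/2$, $\delta_n=2^{-n-2}$, $\xi_n=1/(n+2)$ and $\mu_n=\alpha(1-\xi_n)$. The stated hypotheses hold. However, $u_n=u_0\prod_{j<n}(1-\delta_j\xi_j)$ does not tend to $\tilde x=0$ if $u_0\ne0$.

For nonnegative sequences, write $x_n\prec y_n$ if the sums of $x_n$ tend to zero along any intervals of indices that move to infinity and on which the sums of $y_n$ stay bounded. Suppose that the parameters lie in the stability range (3.2) below, which contains the range of [15]. We prove the following.

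1. If $\inf\mu_n>0$, then (1.3) converges strongly to $\tilde x$ for all problems **if and only if**
$$\sum\delta_n\xi_n=\infty,\qquad\delta_n\xi_n^2\prec\delta_n\xi_n\prec\varsigma_n.\tag{1.4}$$
2. With no lower bound on $\mu_n$, it does so for all problems with $B=\partial\varphi$ and $dom(\varphi)$ closed if and only if (1.4) holds and $\delta_n\xi_n\prec\delta_n\mu_n$. This class includes variational inequalities.
3. For general $B$, it suffices to add $\xi_n/\mu_n^2\to0$ to (1.4). In finite dimension it suffices to add $\delta_n\xi_n\prec\delta_n\mu_n^2$. This last condition is necessary if convergence is required for every compatible choice of $\{\varsigma_n\}$ (Corollary 3.6).

We know of no earlier necessary and sufficient condition for (1.3). The main difficulty is that the two operators may be used at very distant indices, so the usual proof that both residuals tend to zero is unavailable. We instead measure time by $\sum_{j<n}\delta_j\xi_j$ and identify the weak cluster points at almost every time.

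## 2. Preliminaries

### 2.1. Notations

Fix $\kappa\in[0,1)$ and $\alpha>0$. We write $F(S)$ for the fixed point set of $S$, and $J^B_\mu=(I+\mu B)^{-1}$.

• $S:\mathcal C\to\mathcal C$ is a *$\kappa$-strict pseudo-contraction* if $\|Sx-Sz\|^2\le\|x-z\|^2+\kappa\|(I-S)x-(I-S)z\|^2$ for all $x,z\in\mathcal C$. It is *$\kappa$-demicontractive* if this holds for $z\in F(S)\neq\emptyset$, that is,
$$2\langle x-Sx,x-z\rangle\ge(1-\kappa)\|x-Sx\|^2,\qquad x\in\mathcal C,\ z\in F(S).\tag{2.1}$$
These inequalities characterize the points $z$ of $F(S)$, so $F(S)$ is closed and convex. We call $I-S$ *demiclosed at $0$* if $x_k\rightharpoonup x$ and $x_k-Sx_k\to0$ imply $x\in F(S)$.

• $A:\mathcal C\to\mathcal H$ is *$\alpha$-inverse strongly monotone* if $\langle Ax-Az,x-z\rangle\ge\alpha\|Ax-Az\|^2$. Then $A$ is $1/\alpha$-Lipschitz, and for every $r\in\mathcal H$,
$$\langle Ax-Az,x-z-r\rangle\ge\alpha\Big\|Ax-Az-\frac r{2\alpha}\Big\|^2-\frac{\|r\|^2}{4\alpha}.\tag{2.2}$$

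• For $A,B$ as in Section 1.1 and $0<\mu<4\alpha$, put
$$R_\mu=I-J^B_\mu(I-\mu A),\qquad\nu(\mu)=\frac{2\alpha}{4\alpha-\mu},\qquad\rho(x)=\|R_\alpha x\|.$$

• An *interval* $\Lambda$ is a finite set of consecutive indices, and $x(\Lambda)=\sum_{j\in\Lambda}x_j$. For nonnegative sequences with $\{y_n\}$ bounded, $x_n\prec y_n$ means
$$\min\Lambda_k\to\infty\ \text{ and }\ \sup_ky(\Lambda_k)<\infty\quad\Longrightarrow\quad x(\Lambda_k)\to0.$$
This holds if $x_n=o(y_n)$, and it implies $x_n\to0$.

*Remark 2.1.* Every interval $\Lambda$ splits into at most $1+y(\Lambda)$ intervals of $y$-sum at most $1+\sup y_n$. Hence, if $x_n\prec y_n$, then for every $\varepsilon>0$ there is $N$ such that
$$x(\Lambda)\le\varepsilon(1+y(\Lambda))\quad\text{whenever }\min\Lambda\ge N.\tag{2.3}$$

### 2.2. Lemmas

**Lemma 2.2** ([10]). *If $S:\mathcal C\to\mathcal C$ is a strict pseudo-contraction, in particular if it is nonexpansive, then $I-S$ is demiclosed at $0$.*

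**Lemma 2.3** ([3, Théorème 3.1]). *Let $W$ be maximal monotone, and let $Wz_0$ contain an element of norm at most $L$. There is an $L$-Lipschitz curve $z:[0,\infty)\to dom(W)$ with $z(0)=z_0$ and $-\dot z\in Wz$ almost everywhere. For every $t$, the set $Wz(t)$ contains an element of norm at most $L$.*

The next lemma is standard. For the range $\mu<4\alpha$, see Giselsson [7].

**Lemma 2.4.** *Let $0<\mu<4\alpha$.*

(i) *$R_\mu$ is $2\nu(\mu)$-Lipschitz, and $I-\delta R_\mu$ is nonexpansive if $0\le\delta\nu(\mu)\le1$.*

(ii) *$\rho$ is $2$-Lipschitz. If $x_k\rightharpoonup x$ and $\rho(x_k)\to0$, then $0\in(A+B)x$.*

(iii) *$\mu\rho(x)\le4\alpha\|R_\mu x\|$.*

*Proof.* (i) Put $r=R_\mu x-R_\mu z$. Monotonicity of $B$ gives $\langle r-\mu(Ax-Az),x-z-r\rangle\ge0$. By (2.2), $2\langle r,x-z\rangle\ge\|r\|^2/\nu(\mu)$, and both claims follow.

(ii) The mapping $I-R_\alpha$ is nonexpansive with fixed point set $(A+B)^{-1}0$. Apply Lemma 2.2.

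(iii) For $r=R_\alpha x$ and $r'=R_\mu x$, monotonicity gives $\langle r/\alpha-r'/\mu,r'-r\rangle\ge0$. Thus $(\|r\|-\|r'\|)(\|r\|/\alpha-\|r'\|/\mu)\le0$, and so $\|r\|\le\max\{1,\alpha/\mu\}\|r'\|$. □

The following lemma carries a small residual through many steps of different sizes. Its proof compares the iteration with the continuous flow, in the manner of [9, 11].

**Lemma 2.5.** *Let $x_n\in\mathcal C$ and $x_{j+1}=x_j-\delta_jR_{\mu_j}x_j$ for $n\le j<m$, where $\delta_j\in[0,1]$, $\mu_j\in(0,4\alpha)$ and $\nu(\mu_j)^{-1}-\delta_j\ge c>0$. Then*
$$\rho(x_m)\le4\rho(x_n)\Big(1+\frac1{\alpha\sqrt c}\Big(\sum_{j=n}^{m-1}\delta_j\mu_j^2\Big)^{1/2}\Big).$$

*Proof.* For each $w\in\mathcal H$, the mapping $x\mapsto J^B_{\alpha/2}(w-\frac\alpha2Ax)$ is a contraction of $\mathcal C$. Hence $I+\frac\alpha2(A+B)$ is onto, and $A+B$ is maximal monotone.

Put $z_0=x_n-R_\alpha x_n$. The vector $R_\alpha x_n/\alpha-Ax_n+Az_0$ belongs to $(A+B)z_0$ and has norm at most $L=2\rho(x_n)/\alpha$. Let $z$ be the curve of Lemma 2.3. If $\zeta\in(A+B)x$, then $x=J^B_\alpha(x-\alpha Ax+\alpha\zeta)$, so $\rho(x)\le\alpha\|\zeta\|$. Therefore $\rho(z(t))\le\alpha L$ for all $t$.

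Let $\tau_j=\sum_{l=n}^{j-1}\delta_l\mu_l$. Fix $j$, write $r=R_{\mu_j}x_j$ and $y=x_j-r$, and set
$$f(s)=\|x_j-sr-z(\tau_j+\mu_js)\|^2,\qquad0\le s\le\delta_j.$$
With $\zeta=-\dot z$, monotonicity of $B$ and (2.2) give $\langle r-\mu_j\zeta,y-z\rangle\ge-\mu_j\|r\|^2/(4\alpha)$. So, almost everywhere,
$$f'(s)=-2\langle r-\mu_j\zeta,\,y-z+(1-s)r\rangle\le\big(2s-\nu(\mu_j)^{-1}\big)\|r\|^2+2\mu_jL\|r\|.$$
Integration yields
$$f(\delta_j)-f(0)\le\delta_j(-c\|r\|^2+2\mu_jL\|r\|)\le\delta_j\mu_j^2L^2/c.$$
Summing over $j$, we get $\|x_m-z(\tau_m)\|^2\le\rho(x_n)^2+c^{-1}L^2\sum\delta_j\mu_j^2$. Finally, $\rho(x_m)\le\alpha L+2\|x_m-z(\tau_m)\|$. □

We also need an interval version of Xu's lemma [14].

**Lemma 2.6.** *Let $a_n\in[0,1]$, $V_n\ge0$ and $\beta_n\prec a_n$.*

(i) *If $V_{n+1}\le(1-a_n+\beta_n)V_n+Ma_n$ for a constant $M\geq0$, then $\{V_n\}$ is bounded.*

(ii) *If $\sum a_n=\infty$ and $V_{n+1}\le(1-a_n)V_n+\beta_n$, then $V_n\to0$.*

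*Proof.* Put $t_n=\sum_{j<n}a_j$.

(i) By (2.3) with $\varepsilon=1/2$, we have $\prod_{l=j}^{n-1}(1-a_l+\beta_l)\le e^{(1-t_n+t_j)/2}$ for $n\ge j\ge N$. Hence
$$V_n\le e^{1/2}V_N+M\sum_{j=N}^{n-1}a_je^{(1-t_n+t_{j+1})/2}\le e^{1/2}V_N+eM\int_{-\infty}^{t_n}e^{(t-t_n)/2}\,dt,$$
and the integral equals $2$.

(ii) Fix $\varepsilon>0$ and take $N$ from (2.3). If $V_j>2\varepsilon$ for all $j\ge N$, then $V_m\le V_N+\varepsilon-\varepsilon(t_m-t_N)\to-\infty$, which is impossible. So for large $m$ there is a last $j\in[N,m)$ with $V_j\le2\varepsilon$. Then
$$V_m\le2\varepsilon-2\varepsilon(t_m-t_{j+1})+\varepsilon(1+t_m-t_j)\le4\varepsilon.\qquad\square$$

## 3. Algorithm and Convergence

A *problem* consists of a real Hilbert space $\mathcal H$, a closed convex set $\mathcal C\subset\mathcal H$, and

- a $\kappa$-demicontractive $S:\mathcal C\to\mathcal C$ with $I-S$ demiclosed at $0$,
- an $\alpha$-inverse strongly monotone $A:\mathcal C\to\mathcal H$,
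- a maximal monotone $B$ with $dom(B)\subset\mathcal C$,

such that $\mathcal D=F(S)\cap(A+B)^{-1}0\ne\emptyset$. Strict pseudo-contractions are covered, by Lemma 2.2. The set $\mathcal D$ is closed and convex, and we put $\tilde x=P_{\mathcal D}(0)$.

**Algorithm 3.1.** *Choose $u_0\in\mathcal C$ and compute*
$$u_{n+1}=\sigma_nu_n+\varsigma_nSu_n+\delta_nJ^B_{\mu_n}((1-\xi_n)u_n-\mu_nAu_n),\qquad n\ge0,\tag{3.1}$$
*where $\sigma_n,\varsigma_n,\delta_n\ge0$, $\sigma_n+\varsigma_n+\delta_n=1$, $\xi_n\in[0,1)$ and $\mu_n>0$.*

We call the parameters *admissible* if
$$\sup_n\mu_n<4\alpha,\qquad\theta:=\sup_n\Big(\frac{\varsigma_n}{1-\kappa}+\frac{2\alpha\delta_n}{4\alpha-\mu_n}\Big)<1.\tag{3.2}$$
The algorithm *solves* a problem if $u_n\to\tilde x$ strongly for every $u_0$. We use the following conditions:

(C1) $\sum\delta_n\xi_n=\infty$;

(C2) $\delta_n\xi_n^2\prec\delta_n\xi_n$;

(C3) $\delta_n\xi_n\prec\varsigma_n$;

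(C4) $\delta_n\xi_n\prec\delta_n\mu_n$;

(C5) $\delta_n\xi_n\prec\delta_n\mu_n^2$;

(C6) $\delta_n\xi_n^2/\mu_n^2\prec\delta_n\xi_n$.

Condition (C6) holds if $\xi_n/\mu_n^2\to0$. It also follows from (C2) if $\inf\mu_n>0$.

**Theorem 3.2.** *Let the parameters be admissible and satisfy* (C1)–(C3). *Then Algorithm 3.1 solves the problem in each of the following cases.*

(a) *Condition* (C4) *holds and $B=\partial\varphi$, where $\varphi$ is proper, convex and lower semicontinuous with closed domain.*

(b) *Condition* (C5) *holds and $\mathcal H$ is finite-dimensional.*

(c) *Condition* (C6) *holds.*

*Proof.* Put $a_n=\delta_n\xi_n$, $t_n=\sum_{j<n}a_j$ and $\nu_n=\nu(\mu_n)$. By (C1) and (C3), $t_n\to\infty$ and $a_n\to0$. Let $y_n$ be the resolvent value in (3.1), and put
$$g_n=u_n-Su_n,\qquad r_n=u_n-y_n,\qquad d_n=\varsigma_n\|g_n\|^2+\delta_n\|r_n\|^2.$$
Then
$$u_{n+1}=u_n-\varsigma_ng_n-\delta_nr_n,\qquad\|r_n-R_{\mu_n}u_n\|\le\xi_n\|u_n\|.\tag{3.3}$$

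**Step 1. Basic estimates.** We have $r_n=\mu_n(b_n+Au_n)+\xi_nu_n$ with $b_n\in By_n$. For $z\in\mathcal C$ define
$$\Psi_n(z)=\alpha\Big\|Au_n-Az-\frac{r_n}{2\alpha}\Big\|^2+\langle b_n+Az,y_n-z\rangle.$$
If $0\in(A+B)z$, then $\Psi_n(z)\ge0$. From $\langle r_n,u_n-z\rangle=\|r_n\|^2+\langle r_n,y_n-z\rangle$ and (2.2), we obtain
$$2\langle r_n,u_n-z\rangle\ge\nu_n^{-1}\|r_n\|^2+2\mu_n\Psi_n(z)+2\xi_n\langle u_n,y_n-z\rangle,\qquad z\in\mathcal C.\tag{3.4}$$
By the Cauchy–Schwarz inequality and (3.2),
$$\|\varsigma_ng_n+\delta_nr_n\|^2\le\theta\big((1-\kappa)\varsigma_n\|g_n\|^2+\nu_n^{-1}\delta_n\|r_n\|^2\big).$$
Let $c=(1-\theta)\min\{1-\kappa,\inf\nu_n^{-1}\}>0$. Combining the last two inequalities with (2.1), we get, for $z\in F(S)$,
$$\|u_{n+1}-z\|^2\le\|u_n-z\|^2-cd_n-2\delta_n\mu_n\Psi_n(z)-2a_n\langle u_n,y_n-z\rangle.\tag{3.5}$$

Put $V_n=\|u_n-\tilde x\|^2$. Since $2a_n\langle u_n,r_n\rangle\le c\delta_n\|r_n\|^2+c^{-1}\delta_n\xi_n^2\|u_n\|^2$, it follows that
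$$V_{n+1}\le V_n-2a_n\langle u_n,u_n-\tilde x\rangle+c^{-1}\delta_n\xi_n^2\|u_n\|^2.\tag{3.6}$$
Now $2\langle u_n,u_n-\tilde x\rangle\ge V_n-\|\tilde x\|^2$, $\|u_n\|^2\le2V_n+2\|\tilde x\|^2$ and $\delta_n\xi_n^2\le a_n$. So (C2) and Lemma 2.6(i) show that $\{u_n\}$ is bounded. By (2.1), (3.3) and Lemma 2.4(i), so are $\{g_n\}$, $\{r_n\}$ and $\{y_n\}$.

From now on, $M$ and $M_z$ denote constants independent of $n$. Inequality (3.5) gives
$$\|u_{n+1}-z\|^2\le\|u_n-z\|^2-cd_n-2\delta_n\mu_n\Psi_n(z)+M_za_n,\qquad z\in F(S).\tag{3.7}$$
Inequality (3.4) and $\delta_n\le\nu_n^{-1}$ give
$$\|u_{n+1}-z\|^2\le\|u_n-z\|^2-2\delta_n\mu_n\Psi_n(z)+M_z(a_n+\varsigma_n),\qquad z\in\mathcal C.\tag{3.8}$$
By (3.3) and Lemma 2.4(iii),
$$\delta_n\mu_n^2\rho(u_n)^2\le M(d_n+a_n).\tag{3.9}$$

In case (a) more is true. The function $\Phi(y)=\varphi(y)-\varphi(\tilde x)+\langle A\tilde x,y-\tilde x\rangle$ is nonnegative, and $\Phi(y_n)\le\langle b_n+A\tilde x,y_n-\tilde x\rangle$. The proximal mapping of $\alpha\Phi$ is $P=J^B_\alpha(\cdot-\alpha A\tilde x)$, so $\|y_n-Py_n\|^2\le2\alpha\Phi(y_n)$. Hence
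$$\rho(u_n)\le2\|r_n\|+\sqrt{2\alpha\Phi(y_n)}+\alpha\|Au_n-A\tilde x\|,$$
and therefore
$$\delta_n\mu_n\rho(u_n)^2\le M\big(d_n+\delta_n\mu_n\Psi_n(\tilde x)\big)\qquad\text{in case (a).}\tag{3.10}$$

**Step 2. Choice of times.** Let $T_k\to\infty$. For $t\in[0,1]$, let $n_k(t)$ be the index $n$ with $t_n\le T_k+t<t_{n+1}$. On $\Lambda_k=[n_k(0),n_k(1)]$ we have $a(\Lambda_k)\le3$, so $d(\Lambda_k)$ is bounded by (3.7). By (C2),
$$\int_0^1\|r_{n_k(t)}\|\,dt\le\sum_{\Lambda_k}a_j\|r_j\|\le\Big(\sum_{\Lambda_k}\delta_j\xi_j^2\Big)^{1/2}d(\Lambda_k)^{1/2}\to0.$$
In case (c), conditions (C6) and (3.9) likewise give
$$\int_0^1\rho(u_{n_k(t)})\,dt\le\Big(\sum_{\Lambda_k}\frac{\delta_j\xi_j^2}{\mu_j^2}\Big)^{1/2}\Big(\sum_{\Lambda_k}\delta_j\mu_j^2\rho(u_j)^2\Big)^{1/2}\to0.$$
Pass to a subsequence along which the relevant integrands tend to zero almost everywhere.

Let $\mathcal D_0$ be the intersection of $\mathcal D$ with the closed linear span of $\tilde x$ and the $u_n$. This set is separable. For $q\in\mathcal D_0$, the sequence $\|u_n-q\|^2-M_qt_n$ is nonincreasing by (3.7). Thus the functions
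$$t\mapsto\|u_{n_k(t)}-q\|^2-M_q(t_{n_k(t)}-T_k)$$
are nonincreasing, and they are bounded uniformly in $k$. By Helly's selection theorem and a diagonal argument, we may assume that they converge pointwise for every $q$ in a countable dense subset of $\mathcal D_0$. Altogether, the limits have only countably many discontinuities.

In Steps 2–5, fix $t\in(0,1)$ at which all these limits are continuous and the integrands above tend to zero. Almost every $t$ qualifies. Write $n_k=n_k(t)$. Call an index sequence $m_k\ge n_k$ *near* if $t_{m_k}-t_{n_k}\to0$.

If $\{m_k\}$ is near and $0<h<1-t$, then $n_k\le m_k\le n_k(t+h)$ for large $k$. Monotonicity, and continuity of the limits at $t$, yield
$$\|u_{m_k}-q\|^2-\|u_{n_k}-q\|^2\to0,\qquad q\in\mathcal D_0.\tag{3.11}$$
This follows first on the dense subset, and then on $\mathcal D_0$ because the left side is Lipschitz in $q$, uniformly in $k$. Now sum (3.7) with $z=\tilde x$, and use (3.9)–(3.11). With all sums taken over $[n_k,m_k)$, we obtain
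$$\sum\varsigma_j\|g_j\|^2\to0,\qquad\sum\delta_j\mu_j^2\rho(u_j)^2\to0,\qquad\text{and in case (a) }\sum\delta_j\mu_j\rho(u_j)^2\to0.\tag{3.12}$$
These statements remain valid along subsequences of $k$, to which we pass freely in Steps 3–5.

**Step 3. Two principles.**

*Stopping.* Let $\omega_j\ge0$ be bounded with $a_j\prec\omega_j$. Let $f_j\ge0$ satisfy $\sum_{[n_k,m_k)}\omega_jf_j^2\to0$ for every near $\{m_k\}$. Then for every near $\{i_k\}$ there is a near sequence $m_k\ge i_k$ with
$$f_{m_k}\to0,\qquad\omega([i_k,m_k))\to0.$$

Indeed, $\sum\omega_j=\infty$ by (C1) and (2.3). Let $l_k$ be least with $\omega([i_k,l_k))\ge1$. Then $\{l_k\}$ is near, because $a_j\prec\omega_j$. Choose positive $\eta_k\to0$ with $\sum_{[i_k,l_k)}\omega_jf_j^2\le\eta_k^4$. For large $k$, some $j\in[i_k,l_k)$ has $f_j\le\eta_k$. If $m_k$ is the first such index, then $\omega([i_k,m_k))\le\eta_k^2$.

*Transfer.* Let $\{i_k\}$ and $\{m_k\}$ be near, with $u_{i_k}\rightharpoonup v$ and $u_{m_k}\rightharpoonup w\in\mathcal D$. If
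$$\limsup_k\big(\|u_{m_k}-v\|^2-\|u_{i_k}-v\|^2\big)\le0,\tag{3.13}$$
then $v=w$.

Indeed, $w\in\mathcal D_0$, and the expression in (3.13) equals
$$\|u_{m_k}-w\|^2-\|u_{i_k}-w\|^2+2\langle u_{m_k}-u_{i_k},w-v\rangle.$$
By (3.11), this tends to $2\|w-v\|^2$.

**Step 4. If $\{i_k\}$ is near, $\rho(u_{i_k})\to0$ and $u_{i_k}\rightharpoonup v$, then $v\in\mathcal D$.** We follow the orbit until $S$ begins to act. Looking at the moment when the operator changes is a device from the theory of unrestricted products; compare [6].

By Lemma 2.4(ii), $0\in(A+B)v$. Stopping with $\omega_j=\varsigma_j$ and $f_j=\|g_j\|$ gives a near sequence $m_k\ge i_k$ with $g_{m_k}\to0$ and $\varsigma([i_k,m_k))\to0$.

There are indices $j_k\in[i_k,m_k]$ such that
$$\rho(u_{j_k})\to0,\qquad\sum_{[j_k,m_k)}\delta_j\mu_j^2\le1+16\alpha^2.$$
If $\sum_{[i_k,m_k)}\delta_j\mu_j^2\le1$, take $j_k=i_k$. Otherwise consider the shortest final segment of $[i_k,m_k)$ on which this sum exceeds $1$. Let $j_k$ minimize $\rho(u_j)$ on that segment, and apply (3.12).

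Start the iteration of Lemma 2.5 at $x_{j_k}=u_{j_k}$. The lemma applies because $\nu_j^{-1}-\delta_j\ge c$, and it gives $\rho(x_{m_k})\to0$. By (3.3) and Lemma 2.4(i),
$$\|u_{m_k}-x_{m_k}\|\le M\sum_{[j_k,m_k)}(a_j+\varsigma_j)\to0.$$
So $\rho(u_{m_k})\to0$. Since also $g_{m_k}\to0$, we may assume that $u_{m_k}\rightharpoonup w\in\mathcal D$. Summing (3.8) with $z=v$ over $[i_k,m_k)$ gives (3.13), because $\Psi_j(v)\ge0$. Hence $v=w\in\mathcal D$.

**Step 5. Every weak cluster point $v$ of $\{u_{n_k}\}$ lies in $\mathcal D$.** Assume $u_{n_k}\rightharpoonup v$.

In case (c), $\rho(u_{n_k})\to0$ by the choice of $t$, and Step 4 applies.

In case (b), stopping with $\omega_j=\delta_j\mu_j^2$ gives a near $\{m_k\}$ with $\rho(u_{m_k})\to0$. By finite dimensionality and Step 4, we may assume that $u_{m_k}\to w\in\mathcal D_0$ strongly. Then (3.11) gives $u_{n_k}\to w$, so $v=w$.

In case (a), apply stopping twice from $n_k$, with the weights $\delta_j\mu_j$ and $\varsigma_j$. This gives near sequences $\{m_k\}$ and $\{m_k'\}$ with
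$$\rho(u_{m_k})\to0,\quad\sum_{[n_k,m_k)}\delta_j\mu_j\to0,\qquad g_{m'_k}\to0,\quad\varsigma([n_k,m_k'))\to0.$$
Put $i_k=\min\{m_k,m_k'\}$. We may assume that $u_{i_k}\rightharpoonup v'$ and $u_{m_k}\rightharpoonup w$. By Step 4, $w\in\mathcal D$.

The set $K=dom(\varphi)$ is closed and convex, and it contains every $y_j$. Hence
$$\operatorname{dist}(u_{n_k},K)\le\|r_{n_k}\|\to0,\qquad\operatorname{dist}(u_{j+1},K)\le\operatorname{dist}(u_j,K)+\varsigma_j\|g_j\|.$$
It follows that $v,v'\in K$. For $z\in\{v,v'\}$,
$$\Psi_j(z)\ge\varphi(y_j)-\varphi(z)+\langle Az,y_j-z\rangle\ge-M_z,\tag{3.14}$$
because $\varphi$ has a continuous affine minorant and $\{y_j\}$ is bounded.

If $i_k=m_k$ infinitely often, then $v'=w$. Otherwise $g_{i_k}\to0$, so $v'\in F(S)$. In that event, sum (3.7) with $z=v'$ over $[i_k,m_k)$ and use (3.14). Transfer again gives $v'=w$. Finally, sum (3.8) with $z=v$ over $[n_k,i_k)$ and use (3.14). Transfer gives $v=v'\in\mathcal D$.

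**Step 6. Conclusion.** Let $h_n=\max\{0,\langle-\tilde x,u_n-\tilde x\rangle\}$, and put $h(s)=h_n$ for $t_n\le s<t_{n+1}$. We have $\langle-\tilde x,v-\tilde x\rangle\le0$ for $v\in\mathcal D$. So Step 5 gives $h(T_k+t)\to0$ for almost every $t\in[0,1]$, along the subsequence chosen in Step 2. By dominated convergence, $\int_{T_k}^{T_k+1}h\to0$ along that subsequence.

Since $\{T_k\}$ was arbitrary, $\int_T^{T+1}h\to0$ as $T\to\infty$. Thus $a_nh_n\prec a_n$. By (3.6),
$$V_{n+1}\le(1-a_n)V_n+2a_nh_n+M\delta_n\xi_n^2.$$
Condition (C2) and Lemma 2.6(ii) give $V_n\to0$. □

**Theorem 3.3.** *Suppose that Algorithm 3.1 solves every problem in which $\mathcal C=\mathcal H$ has dimension at most two, $S$ is the projection onto an affine subspace, $A$ is affine, and $B$ is zero or the normal cone operator of a half-plane. Then* (C1)–(C4) *hold.*

*Proof.* Keep the notation $a_n=\delta_n\xi_n$, and let $\Lambda_k$ be intervals moving to infinity.

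(C1). On $\mathbb R$, take $S=I$ and $A=B=0$. Then $u_{n+1}=(1-a_n)u_n$ with $a_n<1$. Convergence to $0$ from $u_0=1$ forces $\sum a_n=\infty$.

(C3) and (C4). On $\mathbb R$, take $B=0$ and either $S\equiv1$, $A=0$, or $S=I$, $Ax=(x-1)/\alpha$. In both cases $\tilde x=1$ and
$$a_nu_n=u_n-u_{n+1}+\omega_n(1-u_n),$$
where $\omega_n=\varsigma_n$ or $\omega_n=\delta_n\mu_n/\alpha$, respectively. Sum over $\Lambda_k$. Since $u_n\to1$, boundedness of $\omega(\Lambda_k)$ implies $a(\Lambda_k)\to0$.

(C2). On $\mathbb R^2$, take $S(x,y)=(x,1)$ and $A=0$, and let $B$ be the normal cone operator of $\{x+y\ge1\}$. Then $\mathcal D=\{(x,1):x\ge0\}$ and $\tilde x=(0,1)$. Write $u_n=(x_n,y_n)$ and $\varepsilon_n=x_n+y_n-1$, so that $x_n\to0$ and $\varepsilon_n\to0$. The first coordinate of (3.1) is
$$x_{n+1}=(1-a_n)x_n+\tfrac12\delta_n\max\{0,\xi_n-(1-\xi_n)\varepsilon_n\}.$$
The maximum is at least $\xi_n(\xi_n-|\varepsilon_n|)$. Therefore
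$$\delta_n\xi_n^2\le2(x_{n+1}-x_n)+a_n(2|x_n|+|\varepsilon_n|).$$
If $a(\Lambda_k)$ is bounded, the sum of the right side over $\Lambda_k$ tends to zero. □

For general $B$, condition (C4) is not enough. The flow of $B$ may rotate, and $S$ may be applied only at phases where it does not detect the error.

**Theorem 3.4.** *Let $\{\delta_n\},\{\mu_n\},\{\xi_n\}$ be admissible together with some constant weight $\varsigma_n\equiv\bar\varsigma>0$. Suppose that* (C4) *holds and* (C5) *fails. Then there are admissible weights $\varsigma_n\in\{0,\bar\varsigma\}$ satisfying* (C3), *and an affine problem in $\mathbb R^3$, such that $u_n\not\to\tilde x$ for every $u_0$.*

*Proof.* On $\mathbb C\times\mathbb R$, let $A=0$ and $B(w,s)=(\mathrm iw,0)$, and let $S$ be the projection onto the plane $s=1+\operatorname{Re}w$. Then $\mathcal D=\{(0,1)\}$. Write $u_j=(w_j,s_j)$, $a_j=\delta_j\xi_j$ and $\gamma_j=(1+\operatorname{Re}w_j-s_j)/2$. The algorithm reads
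$$w_{j+1}=\lambda_jw_j-\frac{a_jw_j}{1+\mathrm i\mu_j}-\varsigma_j\gamma_j,\qquad s_{j+1}=(1-a_j)s_j+\varsigma_j\gamma_j,\tag{3.15}$$
where $\lambda_j=(1+\mathrm i(1-\delta_j)\mu_j)/(1+\mathrm i\mu_j)$. Direct computation gives
$$1\le|\lambda_j|^{-2}\le1+2\delta_j\mu_j^2,\qquad|\lambda_j^{-1}-1|\le\delta_j\mu_j,\qquad\frac{\delta_j\mu_j}{1+16\alpha^2}\le\arg\lambda_j^{-1}\le\delta_j\mu_j.$$

Since (C5) fails, there are $\varepsilon\in(0,1)$, $L>0$ and arbitrarily remote intervals $\Lambda$ with $a(\Lambda)\ge\varepsilon$ and $\sum_\Lambda\delta_j\mu_j^2\le L$. By shortening them, we may assume $a(\Lambda)\le2$. On such an interval define $Q_{\min\Lambda}=1$ and $Q_{j+1}=Q_j/\lambda_j$. Then $1\le|Q_{j+1}|\le e^L$ for $j\in\Lambda$.

Fix an integer $k>1/\varepsilon$ and put $\eta=e^{-L}/k$. By (C4), $a_j\to0$. So a sufficiently remote $\Lambda$ splits into at most $2k$ blocks, each with $a$-sum in $[1/k,3/k]$. By (C4) and (2.3), the sum of $\delta_j\mu_j$ over every block is as large as we wish if $\Lambda$ is remote enough. On the other hand, at most $L/\eta^2$ indices of $\Lambda$ have $\delta_j\mu_j>\eta$.

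Consequently, each block contains a run of consecutive indices with $\delta_j\mu_j\le\eta$ along which the argument of $Q_{j+1}$ increases by at least $2\pi$. Along this run, $\operatorname{Re}Q_{j+1}$ takes a negative value and a value at least $\cos\eta\ge1-\eta$. It changes by at most $1/k$ in each step. So we can mark one index $j$ in each block with
$$|1-\operatorname{Re}Q_{j+1}|\le1/k.$$

Choose successive disjoint intervals $\Lambda_k$ in this way. Put $\varsigma_j=0$ at their unmarked indices and $\varsigma_j=\bar\varsigma$ everywhere else. These weights are admissible. The $a$-sum between consecutive indices with $\varsigma_j=\bar\varsigma$ tends to zero, so (C3) holds. Moreover,
$$\sum_{\Lambda_k}\varsigma_j|1-\operatorname{Re}Q_{j+1}|\le2.\tag{3.16}$$

Put $E_j=s_j+\operatorname{Re}(Q_jw_j)$. By (3.15), for $j\in\Lambda_k$,
$$E_{j+1}-E_j=-a_j\Big(s_j+\operatorname{Re}\frac{Q_{j+1}w_j}{1+\mathrm i\mu_j}\Big)+\varsigma_j\gamma_j(1-\operatorname{Re}Q_{j+1}).$$
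Suppose $u_j\to(0,1)$. Then $\gamma_j\to0$, while $E_j$, $E_{j+1}$ and the large bracket tend to $1$ uniformly on $\Lambda_k$. Summing over $\Lambda_k$ and using (3.16), we get $a(\Lambda_k)\to0$. This contradicts $a(\Lambda_k)\ge\varepsilon$. □

**Corollary 3.5.** *Let the parameters be admissible.*

(i) *If $\inf\mu_n>0$, Algorithm 3.1 solves every problem if and only if* (C1)–(C3) *hold.*

(ii) *It solves every problem with $B=\partial\varphi$ and $dom(\varphi)$ closed if and only if* (C1)–(C4) *hold.*

*Both equivalences remain true if $S$ ranges only over $\kappa$-strict pseudo-contractions.*

*Proof.* Combine cases (c) and (a) of Theorem 3.2 with Theorem 3.3. □

**Corollary 3.6.** *Let $\{\delta_n\},\{\mu_n\},\{\xi_n\}$ be admissible together with some positive constant weight $\bar\varsigma$, and let $\delta_n\xi_n\to0$. Call $\{\varsigma_n\}$ compatible if it gives admissible parameters satisfying* (C3).

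(i) *Algorithm 3.1 solves every finite-dimensional problem for every compatible $\{\varsigma_n\}$ if and only if* (C1), (C2) *and* (C5) *hold.*

(ii) *Suppose that $\xi_n/\mu_n^2$ has a limit in $[0,\infty]$. The algorithm solves every problem for every compatible $\{\varsigma_n\}$ if and only if* (C1) *holds and this limit is zero.*

*Proof.* Sufficiency follows from cases (b) and (c) of Theorem 3.2, since $\xi_n/\mu_n^2\to0$ implies (C2) and (C6).

For necessity, the constant weight is compatible, so Theorem 3.3 gives (C1), (C2) and (C4). Theorem 3.4 then gives (C5). If the limit in (ii) were positive, (C5) would imply $\delta_n\xi_n\prec\delta_n\xi_n$. By (2.3), this contradicts (C1). □

The next statement is the corrected form of [15, Theorem 3.2]. Its assumptions follow from those made there, and it has no condition on increments.

**Corollary 3.7.** *Let $\inf\sigma_n>\kappa$, $\liminf\varsigma_n>0$, $0<\inf\mu_n\le\sup\mu_n\le2\alpha$ and $\xi_n\to0$. Then Algorithm 3.1 solves every problem if and only if $\sum\delta_n\xi_n=\infty$.*

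*Proof.* Here $\theta\le(1-\inf\sigma_n)/(1-\kappa)<1$, and (C2) and (C3) hold. Apply Corollary 3.5(i). □

**Example 3.8.** Let $\kappa=0$ and $\delta_n=1/3$.

(i) Take $\mu_n=\alpha$ and $\xi_n=1/(n+2)$. Apply $S$, with weight $1/3$, only at indices $N_1<N_2<\cdots$. The algorithm solves every problem exactly when $N_{k+1}/N_k\to1$. Thus $N_k=k^{100}$ is allowed, and $N_k=2^k$ is not.

(ii) Take $\mu_n=\alpha(n+2)^{-p}$ and $\xi_n=(n+2)^{-q}$, with $p\ge0$ and $0<q\le1$. Convergence for all compatible weights holds exactly when $q>p$ for subdifferentials of functions with closed domain. For general $B$ it holds exactly when $q>2p$.

*Remark 3.9.* The constant $1$ in (3.2) cannot be increased. Let $\varsigma,\delta>0$ and $\mu\in(0,4\alpha)$ be constant with $\theta>1$, and put $\nu=\nu(\mu)$. On $\mathbb C$, let $I-S$, $A$ and $B$ be multiplication by
$$\frac{1-e^{-\mathrm i\tau}}{1-\kappa},\qquad\frac{1-e^{-\mathrm i\nu\tau}}{2\alpha},\qquad\mathrm i\nu\tau\Big(\frac1\mu-\frac1{2\alpha}\Big).$$
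These define a problem, and $R_\mu=\mu(A+B)/(1+\mu B)=\nu(\mathrm i\tau+\tau^2/2)+O(\tau^3)$. A step with $\xi_n=0$ therefore multiplies $|u_n|^2$ by $1+\theta(\theta-1)\tau^2+O(\tau^3)$, which exceeds $1$ for small $\tau>0$. For $\xi_n=\varepsilon/(n+1)$ with small $\varepsilon>0$, conditions (C1)–(C6) hold, yet every nonzero orbit is unbounded.

*Remark 3.10.* We do not treat the boundary of the range (3.2). Also, for general $B$ with $\inf\mu_n=0$ and one prescribed sequence $\{\varsigma_n\}$, a gap remains between the necessary conditions of Theorem 3.3 and the sufficient conditions of Theorem 3.2.

## References

[1] A. A. N. Abdou, B. A. S. Alamri, Y. J. Cho, Y. Yao, L.-J. Zhu, *Parallel algorithms for variational inclusions and fixed points with applications*, Fixed Point Theory Appl., **2014** (2014), Article 174.

[2] R. I. Boţ, D. Meier, *A strongly convergent Krasnosel'skiĭ–Mann-type algorithm for finding a common fixed point of a countably infinite family of nonexpansive operators in Hilbert spaces*, arXiv:1911.11656.

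[3] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[4] H. Brézis, P.-L. Lions, *Produits infinis de résolvantes*, Israel J. Math., **29** (1978), 329–345.

[5] F. Cianciaruso, G. Marino, A. Rugiano, B. Scardamaglia, *On strong convergence of Halpern's method using averaged type mappings*, arXiv:1405.0856.

[6] J. M. Dye, S. Reich, *Unrestricted iterations of nonexpansive mappings in Hilbert space*, Nonlinear Anal., **18** (1992), 199–207.

[7] P. Giselsson, *Nonlinear forward-backward splitting with projection correction*, SIAM J. Optim., **31** (2021), 2199–2226.

[8] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73** (1967), 957–961.

[9] Y. Kobayashi, *Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups*, J. Math. Soc. Japan, **27** (1975), 640–665.

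[10] G. Marino, H. K. Xu, *Weak and strong convergence theorems for strict pseudo-contractions in Hilbert spaces*, J. Math. Anal. Appl., **329** (2007), 336–346.

[11] R. H. Nochetto, G. Savaré, C. Verdi, *A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations*, Comm. Pure Appl. Math., **53** (2000), 525–589.

[12] *Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations*, preprint (2026), arXiv:2612.09454.

[13] T. Suzuki, *A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings*, Proc. Amer. Math. Soc., **135** (2007), 99–106.

[14] H. K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc. (2), **66** (2002), 240–256.

[15] X. Zhu, Z. Yao, A. Hamdi, *An algorithm approach to maximal monotone operators and pseudo-contractions*, J. Nonlinear Sci. Appl., **9** (2016), 2136–2148.
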